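\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\uf}{\overline{u}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{Dual Control of Linear Gaussian Systems by Active Inference without an Epistemic Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active inference (ActInf) selects controls by inference in a generative model that is multiplied by a goal prior. When the system is unknown, an epistemic term is usually added to make the agent explore. We show that linear quadratic Gaussian control needs no such term. Our agent treats the system parameters as latent variables, plans with the noise-free model, places a Gamma hyperprior on the scale of the goal prior, and applies the mode of the exact control posterior. Over a known number $N$ of steps and for a nominal scale $\lambda\in[1,N]$, its expected regret is at most $\lambda+N/\lambda$, up to constant and logarithmic factors. This holds uniformly over any compact class of stabilizable, partially observed systems with stable steady-state Kalman filters, for positive definite output and control costs and a prior with polynomial local mass. The systems may be unstable, and no stabilizing controller is supplied. Up to logarithms, the bound is tight in the worst case for every $\lambda$, and $\lambda=\sqrt N$ gives the minimax rate. The guarantee fails if the mode is replaced by the mean or the hyperprior by a fixed scale. Our stability argument also gives square-root regret for unaugmented reward-biased maximum likelihood in the fully observed setting of Mete, Singh and Kumar, who left this open.
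\end{abstract}
\textbf{Index terms} --- \emph{Active Inference, Dual Control, Adaptive LQG Control, Regret}

\section{Introduction}

Active inference (ActInf) describes perception and action as the minimization of a single free energy \cite{friston10}. Van de Laar, \"Oz\c{c}elikkale and Wymeersch \cite{source} asked when this minimization solves a stochastic optimal control problem. They multiplied a generative model (GM) by the goal prior $\exp(-\lambda\cdot\text{cost})$ and took the mode of the control posterior as the action. For a known linear Gaussian system they recovered the linear quadratic Gaussian (LQG) controller in two ways: by planning with a deterministic model from a point estimate, and by letting $\lambda$ vanish.

For a known LQG system, estimation and control separate, so a joint treatment has nothing to gain. This changes when the system matrices are unknown. The controls then determine what can be learned, and one faces Feldbaum's \emph{dual control} problem \cite{feldbaum}. The usual response in ActInf is to add an information gain, through the expected free energy \cite{friston15} or through epistemic priors \cite{nuijten}. There is evidence that such an addition is needed. Standard control as inference explores poorly \cite{odonoghue}. Kandemir and \c{C}elikok \cite{kandemir} prove linear regret for standard forms of ActInf and of control as inference in tabular problems, and restore square-root regret by recalibrating the information gain. The no-regret theorem of \cite{li} for Gaussian process optimization also rests on an epistemic term.

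Adaptive control provides the benchmark. Regret of order $\sqrt N$ over $N$ steps is unavoidable in general \cite{simchowitzfoster,cassel}. Up to logarithms, it is attained with confidence sets under full observation \cite{ays}. Under partial observation it is attained with an exploration phase \cite{ssh}, or with confidence sets for stable, minimal and persistently excited systems \cite{lale}. Liu \cite{liu} recently determined minimax rates on compact, affinely parameterized families of partially observed systems, using pulses and monitored restarts in place of a given stabilizer. The rate itself is therefore known. Our question is whether free energy minimization attains it without any of these devices.

The closest earlier idea is the reward-biased maximum likelihood estimate (RBMLE) of Kumar and Becker \cite{kumarbecker}, which favors models with a low optimal average cost. Its asymptotic optimality for linear systems is studied in \cite{campi,prandini}. Mete, Singh and Kumar \cite{mete} proved square-root regret after augmenting it with a confidence set, and left the unaugmented case open. Value-biased likelihoods also give regret bounds in bandit and episodic problems \cite{zhang,mex}, and we borrow their device of charging the in-sample error to the optimism. An ActInf agent differs from these methods in that its bias is the cost of a short plan from the \emph{current} state. Only the first action of that plan is executed, the favored model may change at every step, and the system is never reset.

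Our contributions are the following. The first two concern the model of Sec.~\ref{sec:model}, with positive definite costs and a known horizon.
\begin{enumerate}
\item We prove that the deterministic-model agent of \cite{source}, with latent parameters and a hyperprior on its scale, has expected regret $\tilde O(\lambda+N/\lambda)$. To our knowledge, this is the first regret guarantee for an ActInf controller without an epistemic term.
\item We show that this dependence on $\lambda$ is tight in the worst case, up to logarithms. We also show that the guarantee fails with the posterior mean, and that it fails without the hyperprior.
\item We prove square-root regret for unaugmented RBMLE, under the assumptions and update schedule of \cite{mete}.
\end{enumerate}

Sec.~\ref{sec:model} states the control problem and Sec.~\ref{sec:actinf} defines the agent. Sec.~\ref{sec:main} contains the main results, Sec.~\ref{sec:rbmle} treats RBMLE, and Sec.~\ref{sec:concl} concludes. All proofs are in the appendix.

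\subsection*{Notation}
We write $y_{s:t}=(y_s,\dots,y_t)$. At time $t$, the future controls are $\uf=u_{t:t+T-1}$, where $T$ is the lookahead. The Euclidean norm is $|\cdot|$, and $x_+=\max(x,0)$. The letters $c$ and $K$ denote small and large positive constants that may change from line to line. They depend only on the cost and on the quantities $\Theta_0,\rho,d$ of Assumption~\ref{asm}. We write $x\lesssim y$ for $x\le Ky$. Throughout, $N$ exceeds a constant of the same kind. A star marks the true system.

\section{System Model}\label{sec:model}

\subsection{Dynamical System Model}
We use the innovations form of a linear Gaussian state-space model,
\begin{equation}\label{eq:ssm}
\hat x_{t+1}=A\hat x_t+Bu_t+Ge_t,\qquad y_t=C\hat x_t+e_t,\qquad \hat x_0=0,
\end{equation}
with $u_t\in\mathbb R^{n_u}$, $y_t\in\mathbb R^{n_y}$ and independent $e_t\sim\mathcal N(0,S)$. A system with process and observation noise has this form when its Kalman filter starts in steady state. A fully observed system corresponds to $C=I$ and $G=A$. All of $\theta=(A,B,C,G,S)$ may be unknown.

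\begin{asm}\label{asm}
$\Theta_0$ is a compact set of parameters of fixed dimensions. On $\Theta_0$, we have $S\succ0$, the pair $(A,B)$ is stabilizable, and $A-GC$ has spectral radius below $\sqrt\rho$ for a known $\rho\in(0,1)$. The agent's prior $p$ has support $\Theta\subseteq\Theta_0$, and for some $d>0$,
\[
p(\{\theta':|\theta'-\theta|\le r\})\ge(r/2)^d\qquad(\theta\in\Theta,\ 0<r\le1).
\]
The true parameter $\theta^*$ lies in $\Theta$.
\end{asm}

The uniform prior on a finite set or on a convex body has the required mass for a suitable $d$. We do not assume open-loop stability, minimality, identifiability or persistent excitation.

\subsection{Control Objective}
The coordinates of an unknown state cannot be identified, so the cost is placed on outputs and controls:
\[
\ell(y,u)=y^\top Qy+u^\top Ru,\qquad Q\succ0,\quad R\succ0.
\]
A controller chooses $u_t$ after observing $y_{0:t}$. Its expected regret is
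\begin{equation}\label{eq:regret}
\Reg_N=\E\sum_{t<N}\ell(y_t,u_t)-\min_\pi\E_\pi\sum_{t<N}\ell(y_t,u_t),
\end{equation}
where both expectations are under $\theta^*$, and $\pi$ ranges over all causal controllers, including those that know $\theta^*$.

\section{Active Inference}\label{sec:actinf}

\subsection{Generative Model and Goal Prior}
For each $\theta$, the Kalman recursion $\hat x^\theta_{s+1}=A\hat x^\theta_s+Bu_s+G(y_s-C\hat x^\theta_s)$, with $\hat x_0^\theta=0$, gives the likelihood
\[
p_\theta(y_{0:t}\,|\,u_{0:t-1})=\prod_{s\le t}\mathcal N(y_s\,|\,C\hat x^\theta_s,S).
\]
For the future we follow the first condition of \cite{source}, a deterministic model with a point estimate. The recursion is thus continued for $k>t$ with the outputs $y_k^\theta=C\hat x_k^\theta$. With $u_{t+T}=0$, the planned cost is
\[
\mathcal C_t(\theta,\uf)=\ell(y_t,u_t)+\sum_{k=t+1}^{t+T}\ell(y^\theta_k,u_k).
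\]

The goal prior of \cite{source} is $\exp(-\lambda\mathcal C_t)$. We give its scale a Gamma hyperprior, as is customary for precisions in ActInf \cite{friston15}. For a nominal scale $\lambda\in[1,N]$, set
\begin{equation}\label{eq:params}
T=\lceil\log^2N\rceil,\qquad a=T^5(\lambda+N/\lambda),\qquad b=a/\lambda .
\end{equation}
Let $m_t=\sum_{j=1}^t\rho^j\ell(y_{t-j},u_{t-j})$ be the recently incurred cost. The hyperprior has shape $a'=a+(T-1)n_u/2$ and rate $b+m_t$. Its mean is close to $\lambda$ while $m_t\ll b$, and falls when large costs are incurred. Integrating out the scale gives the goal prior
\begin{equation}\label{eq:goal}
\tilde p_t\propto\big(b+m_t+\mathcal C_t\big)^{-a'} .
\end{equation}
It depends on $\theta$ only through the planned outputs.

\subsection{Free Energy Objective and Control}
The goal-constrained GM is
\[
f_t(\mathrm d\theta,\uf)=p(\mathrm d\theta)\,p_\theta(y_{0:t}\,|\,u_{0:t-1})\,\tilde p_t .
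\]
The free energy $\mathcal F_t[q]=\operatorname{D}[q\|f_t]$ is minimized by the normalized model $q_t\propto f_t$. As in \cite{source}, the action is the mode of the marginal for the current control,
\begin{equation}\label{eq:action}
u_t\in\arg\max_u q_t(u),
\end{equation}
with ties resolved by any measurable rule. The inference is repeated after every observation. The resulting controller is deterministic.

\begin{rem}[Source of exploration]
The goal prior sends a backward message to $\theta$, so that models under which the goal is cheap gain posterior weight. The agent acts on such a model until the data contradict it. The scale $\lambda$ sets how much evidence this takes.
\end{rem}

\section{From Active Inference to Dual Control}\label{sec:main}

\subsection{Regret of the Active Inference Controller}

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm} hold and let $Q,R\succ0$. For every $\lambda\in[1,N]$ and $\theta^*\in\Theta$, the controller \eqref{eq:params}--\eqref{eq:action} satisfies
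\[
\Reg_N\le K\Big(\lambda+\frac N\lambda\Big)\log^{24}N .
\]
\end{thm}
\begin{proof} See Appendices~\ref{app:prelim}--\ref{app:main}. \end{proof}

\begin{cor}
Under the same assumptions, let $\lambda=\sqrt N$ and $\theta^*\sim p$. The expected cost of the ActInf controller exceeds that of the Bayes-optimal dual controller by at most $K\sqrt N\log^{24}N$.
\end{cor}
\begin{proof}
For each $\theta^*$, every dual controller is admissible in the minimum in \eqref{eq:regret}. Apply Theorem~\ref{thm:main} and integrate over $p$.
\end{proof}

There are compact classes of fully observed systems on which every controller has worst-case regret at least $c\sqrt N$ \cite{simchowitzfoster,cassel}. At this level of generality, the choice $\lambda=\sqrt N$ is therefore minimax optimal up to logarithms.

The main obstacle in the proof is that the agent might always plan an informative action for a later step and never execute it. We exclude this by comparing two estimates. A free energy potential shows that the incurred cost is at most the optimal cost of the selected models, up to prediction errors. An orthogonal decomposition shows that it is at least this optimal cost \emph{plus} the squared deviation between the planned and the realized response to each innovation. Hence the plans are carried out in conditional mean, and the optimism behind them is tested.

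\subsection{Sharpness in the Scale}
Both terms in Theorem~\ref{thm:main} occur for the scalar systems
\begin{equation}\label{eq:scalar}
y_{t+1}=Ay_t+Bu_t+e_{t+1},\qquad y_0=e_0,\qquad S=Q=R=1 .
\end{equation}

\begin{thm}\label{thm:lower}
Let $\Theta_0$ consist of the systems \eqref{eq:scalar} with $A=1/2$ and $|B|\le1$. For every $\lambda\in[1,N]$, there are a uniform prior on two points of $\Theta_0$ (so that $d=1$) and a $\theta^*$ in its support for which the controller \eqref{eq:params}--\eqref{eq:action} has
\[
\Reg_N\ge c\Big(\lambda+\frac N\lambda\Big)\Big/\log^2N .
\]
\end{thm}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\subsection{Role of the Mode and of the Hyperprior}
For a known system, the mean and the mode coincide and the hyperprior does not affect the action. For an unknown system, both choices matter.

\begin{thm}\label{thm:fail}
Consider the systems \eqref{eq:scalar}.
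\begin{enumerate}
\item[(i)] Let $A=1/2$, and let the prior be uniform on $B\in\{-1,1\}$. If the mode in \eqref{eq:action} is replaced by the mean, then $\Reg_N\ge(N-1)/10$ for every $\lambda$.
\item[(ii)] Let $B=1$, let the prior be uniform on $A\in\{0,2\}$, and let the true value be $2$. Replace \eqref{eq:goal} by $\exp(-\lambda\mathcal C_t)$, with any $\lambda\ge1$ and $T\ge1$. Then $y_t\ge10\,(3/2)^t$ for all $t$, on an event of positive probability that does not depend on $\lambda$ or $T$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{app:fail}. \end{proof}

In (ii), the appeal of the wrong model grows with the state as fast as the evidence against it. The hyperprior bounds this appeal.

\section{Relationship with Reward-Biased Estimation}\label{sec:rbmle}

The stability argument behind Theorem~\ref{thm:main} tolerates an in-sample error of order $\sqrt N$. This allows the confidence set in \cite{mete} to be removed. We recall the setting of that paper.

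Let $x_{t+1}=\theta^*z_t+w_{t+1}$ with $x_0=0$, $z_t=(x_t,u_t)$ and $\theta=[A\ B]$. The noise is a martingale difference sequence with identity conditional covariance and uniformly sub-Gaussian conditional coordinates. The cost is $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q\succeq0$ and $R\succ0$. The parameter $\theta^*$ lies in a known bounded set $\mathcal S$. On $\mathcal S$, the Riccati solution $P_\theta$ and the optimal gain $\Pi_\theta$ are bounded, and $\sup_{\mathcal S}\|A+B\Pi_\theta\|<1$.

Fix $\nu,\alpha_0>0$, and put $\alpha=\alpha_0\sqrt N$ and $\Lambda_t=\nu I+\sum_{s<t}z_sz_s^\top$. Unaugmented RBMLE applies $u_t=\Pi_{\theta_t}x_t$. At $t=0$, and whenever $\det\Lambda_t$ exceeds twice its value at the last update, it updates
\[
\theta_t\in\arg\min_{\theta\in\mathcal S}\Big\{\nu\|\theta\|_F^2+\sum_{s<t}|x_{s+1}-\theta z_s|^2+\alpha\tr P_\theta\Big\}.
\]

\begin{thm}\label{thm:rbmle}
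In this setting, with probability at least $1-e^{-c\log^2N}$,
\[
\sum_{t<N}\ell(x_t,u_t)-N\tr P_{\theta^*}\le K\sqrt N\log^3N .
\]
Here the constants depend on $\mathcal S,Q,R,\nu,\alpha_0$ and the sub-Gaussian parameter.
\end{thm}
\begin{proof} See Appendix~\ref{app:rbmle}. \end{proof}

\section{Conclusions}\label{sec:concl}
For the linear Gaussian systems of Assumption~\ref{asm}, one free energy minimization performs state estimation, identification, stabilization and exploration. Its worst-case regret is $\lambda+N/\lambda$ up to logarithms, so the scale of the goal prior acts as an exploration budget.

The result concerns exact inference. For a finite prior the posterior is given by a bank of Kalman filters, but we give no efficient algorithm for a continuous prior. Our constants involve covering numbers of $\Theta_0$ and can be very large, and the power of the logarithm is not optimized. Whether approximate message passing retains the guarantee remains open.

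\section*{Appendix}
\appendix

\section{Value Functions and the Mode}\label{app:prelim}

After linear changes of coordinates we may take $Q=I$ and $R=I$. From \eqref{eq:params},
\[
T^5\le b\le a,\qquad T^5\sqrt N\le a\le2T^5N,\qquad TN/\lambda\le a .
\]
For fixed $\gamma<1$, the number $\gamma^T$ is eventually smaller than every fixed power of $1/N$.

\subsection*{Histories}
A history $z$ is a finitely supported sequence of output--control pairs, newest first. Let $\ell(z)$ be the cost of the newest pair. Let $m(z)$ be the sum of the costs of the older pairs, with weight $\rho^j$ at age $j\ge1$. Put $\|z\|^2=\ell(z)+m(z)$. We write $z^\circ$ for $z$ with its newest control set to zero. For $h=h^\circ$, we write $(h,u)$ for $h$ with newest control $u$. The history at time $t$ is $z_t$, and $h_t=z_t^\circ$. We set $z_t=0$ and $e_t=0$ for $t<0$.

Let $\hat x_\theta(z)$ be the next Kalman state after the history $z$. Let $F_\theta z$ be $z$ with the new pair $(C\hat x_\theta(z),0)$ prepended, and let $\iota e$ be the history with the single pair $(e,0)$. Then
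\[
h_{t+1}=F_*z_t+\iota e_{t+1},\qquad F_\theta=F_*+\iota\Delta_\theta,\qquad m(F_\theta z)=\rho\|z\|^2,
\]
where $\Delta_\theta z$ is the difference between the outputs predicted by $\theta$ and by $\theta^*$. Define
\[
\Q^0_\theta=\ell,\qquad V^n_\theta(h)=\min_u\Q^n_\theta(h,u),\qquad \Q^{n+1}_\theta(z)=\ell(z)+V^n_\theta(F_\theta z).
\]
Thus $\Q_\theta^n(z)=\ell(z)+\hat x_\theta(z)^\top P_n\hat x_\theta(z)$, where $P_n$ is the $n$th Riccati iterate from $P_0=0$. The increasing limits $\Q_\theta$ and $V_\theta$ satisfy
\begin{equation}\label{eq:bellman}
\Q_\theta(z)=\ell(z)+V_\theta(F_\theta z)=V_\theta(z^\circ)+\A_\theta(z),
\end{equation}
which defines a positive semidefinite quadratic form $\A_\theta$. Let $\Gamma_j^\theta h$, $j\ge0$, be the optimal noise-free trajectory of $\theta$ from $h$. It is linear in $h$, and $\A_\theta(\Gamma_j^\theta h)=0$.

Since $e_{t+1}$ is centered, $\E V_*^n(h_{t+1})=\E V_*^n(F_*z_t)+\E V_*^n(\iota e_{t+1})$, and the last term does not depend on the controller. Telescoping gives
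\begin{equation}\label{eq:dp}
\Reg_N=\sum_{t<N}\E\big[\Q_*^{N-1-t}(z_t)-V_*^{N-1-t}(h_t)\big].
\end{equation}

\begin{lem}\label{lem:basic}
On $\Theta_0$, the maps $F_\theta,\Delta_\theta$ and the forms $\Q_\theta,V_\theta$ are bounded and Lipschitz in $\theta$ with respect to $\|\cdot\|$. There is a constant $\gamma\in[\rho,1)$ such that $\|\Gamma_j^\theta h\|\lesssim\gamma^j\|h\|$ and $0\le\Q_\theta(z)-\Q^n_\theta(z)\lesssim\gamma^n\|z\|^2$.
\end{lem}
\begin{proof}
We have $\hat x_\theta(z_t)=\sum_j(A-GC)^j(Gy_{t-j}+Bu_{t-j})$. By compactness, $(A-GC)^j$ and its Lipschitz constant in $\theta$ are at most $Kr^j$ for some $r<\sqrt\rho$. The claims on $F_\theta$ and $\Delta_\theta$ follow from Cauchy--Schwarz. A gain that stabilizes $(A,B)$ also stabilizes a neighborhood of it, so compactness bounds $P_n$ uniformly in $n$ and $\theta$.

Let $\xi_0=z,\xi_1,\dots$ be the optimal continuation for the horizon $n\le\infty$. The quantity $Y_j=m(\xi_j)+\Q_\theta^{n-j}(\xi_j)$ satisfies $\|\xi_j\|^2\le Y_j\le K\|\xi_j\|^2$ and $Y_{j+1}=Y_j-(1-\rho)\|\xi_j\|^2$. Hence $\|\xi_j\|\lesssim\gamma^j\|z\|$. For finite $n$, we also have $\Q_\theta(z)\le\Q^n_\theta(z)+V_\theta(F_\theta\xi_n)$. This proves both exponential bounds. For $n=\infty$, \eqref{eq:bellman} gives
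\[
\Q_{\theta'}(\xi_j)\le\ell(\xi_j)+\Q_{\theta'}(\xi_{j+1})+K|\theta-\theta'|\,\|\xi_j\|^2 .
\]
Summing over $j$ shows that $\Q_\theta$, and hence $V_\theta$, is Lipschitz.
\end{proof}

\subsection*{The Mode Selects an Optimistic Model}
Put $U_\theta=b+m+\Q_\theta$ and $W_\theta=b+m+V_\theta$. Then $U_\theta-b$ and $W_\theta-b$ lie between $\|\cdot\|^2$ and $K\|\cdot\|^2$, and
\begin{equation}\label{eq:decrease}
W_\theta(F_\theta z)=U_\theta(z)-(1-\rho)\|z\|^2 .
\end{equation}
Fix a constant $K_1$ with $W_\theta\le e^{K_1}W_{\theta'}$ for all $\theta,\theta'$. Define
\[
L_t(\theta)=\log\frac{p_{\theta^*}(y_{0:t}|u_{0:t-1})}{p_\theta(y_{0:t}|u_{0:t-1})},\qquad
\Phi_t=\min_{\theta\in\Theta}e^{L_t(\theta)/a}W_\theta(h_t),
\]
with $L_{-1}=0$, and let $Z_t=\sum_{s\le t}(1+\|h_s\|^2)$. By Lemma~\ref{lem:basic}, $L_t$ has Lipschitz constant at most $KZ_t$.

Let $\theta_t$ be a measurable minimizer of $e^{L_t(\theta)/a}U_\theta(z_t)$ over $\Theta$, and write $\Delta_t=\Delta_{\theta_t}$. This model is used only in the analysis.

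\begin{lem}\label{lem:mode}
On every sample path, $\|z_t\|\lesssim\|h_t\|$. Moreover, with $\sigma_t=K(T+\log Z_t)$,
\begin{equation}\label{eq:mode}
e^{L_t(\theta_t)/a}U_{\theta_t}(z_t)\le e^{\sigma_t/a}\Phi_t,\qquad L_t(\theta_t)\le K_1a+\sigma_t .
\end{equation}
\end{lem}
\begin{proof}
Complete the squares in $u_{t+T-1},\dots,u_{t+1}$ and integrate out these $(T-1)n_u$ variables. This lowers the exponent from $a'$ to $a$, so $q_t(u)$ is proportional to
\[
I(u)=\int e^{-L_t(\theta)}\,\omega(\theta)\,\big(b+m_t+\Q^T_\theta(h_t,u)\big)^{-a}\,p(\mathrm d\theta),
\]
where $\omega(\theta)=\prod_{n=1}^{T-1}\det(I_{n_u}+B^\top P_nB)^{-1/2}\in[e^{-KT},1]$. The function $I$ is smooth and vanishes at infinity, so a mode exists. At a mode, a positively weighted average of $\nabla_u\Q_\theta^T$ vanishes. Since $u^\top\nabla_u\Q^T_\theta\ge2|u|^2-K|u|\,\|h_t\|$, we get $|u_t|\lesssim\|h_t\|$.

Replacing $\Q_\theta^T$ by $\Q_\theta$ changes the integrand by a factor of at most $(1+K\gamma^T)^a\le2$. Hence $I(u_t)\le2e^{-L_t(\theta_t)}U_{\theta_t}(z_t)^{-a}$. Let $\theta'$ attain $\Phi_t$, with optimal control $u'$. On the ball of radius $r=1/(a+Z_t)$ around $\theta'$, the function $L_t(\theta)+a\log U_\theta(h_t,u')$ varies by at most $K$. Therefore
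\[
I(u_t)\ge I(u')\ge e^{-KT}(r/2)^d\,\Phi_t^{-a}.
\]
This gives the first inequality in \eqref{eq:mode}. The second follows from it, because $\Phi_t\le W_*(h_t)\le e^{K_1}U_{\theta_t}(z_t)$.
\end{proof}

\section{Stability}\label{app:stab}

Monitoring candidate models by their prediction errors is familiar from supervisory control \cite{morse}. A Lyapunov function that combines value and prediction error appears, with the pessimistic sign, in \cite{rantzer}. We need a version whose bound is linear in the in-sample error $D$.

\begin{lem}\label{lem:cover}
Let the linear maps $\Delta_t$ lie in a fixed totally bounded set. Let $f,f_t,v_t\ge0$, $X_0\le f$ and $\|z_t\|^2\le KX_t$. Suppose that for $t<\tau$,
\[
X_{t+1}\le e^{v_t}\big[(1-c)X_t+K|\Delta_tz_t|^2+f+f_t\big],\qquad\sum_{s<t}|\Delta_tz_s|^2\le D .
\]
Put $v=\sum_{t<\tau}v_t$. Then $X_t\lesssim e^v(f+g_t)$ for $t\le\tau$, where $g_t\ge0$ and $\sum_{t\le\tau}g_t\le D+\sum_{t<\tau}f_t$.
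\end{lem}
\begin{proof}
Call a step $t<\tau$ \emph{surprising} if $|\Delta_tz_t|>2\epsilon\|z_t\|$. Choose the constant $\epsilon$ so that $K|\Delta_tz_t|^2\le cX_t/2$ at all other steps. Partition the set of maps into $M$ cells of diameter at most $\epsilon$.

If $s<t$ are surprising and $\Delta_s,\Delta_t$ share a cell, then $|\Delta_tz_s|\ge\epsilon\|z_s\|$. Apply the second hypothesis at the last surprising step of each cell. It follows that the remaining surprising steps have $\sum\|z_s\|^2\le MD/\epsilon^2$. At those steps we add $K|\Delta_sz_s|^2$ to $f_s$, which increases $\sum f_s$ by at most a constant times $D$.

At each of the at most $M$ last steps we use $|\Delta_tz_t|^2\lesssim X_t$. The product of the coefficients of $X$ between times $s$ and $t$ is then at most $e^vK^M(1-c/2)^{t-s}$. Iterating the recursion and summing the geometric series proves the claim.
\end{proof}

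Now partition $\Theta$ into at most $K$ nonempty cells $\Theta_i$ of diameter at most $\varepsilon$, a small constant fixed in the next proof. Put
\[
\kappa^0_t(i)=\min\Big\{K_1,\ \tfrac1a\big(\inf_{\Theta_i}L_t-\min_\Theta L_t\big)\Big\}.
\]

\begin{lem}\label{lem:switch}
There is a constant $\delta_0>0$ for which the following holds on every sample path. Let $\kappa_t(i)\in[0,K_1]$ satisfy $\min_i\kappa_t(i)=0$ for $t\le\tau$. Put $v_t=\sum_i(\kappa_{t+1}(i)-\kappa_t(i))_+$ and $v=\sum_{t<\tau}v_t$. Suppose that $\delta\le\delta_0$ and that, for $t<\tau$,
\[
\max_i|\kappa_t(i)-\kappa^0_t(i)|\le\delta,\qquad\sigma_t\le\delta a,\qquad\sum_{s<t}|\Delta_tz_s|^2\le D.
\]
Then $\|z_t\|^2\lesssim e^v(\delta b+\max_{s\le\tau}|e_s|^2+g_t)$ for $t\le\tau$, where $g_t\ge0$ and $\sum g_t\le D+bv$.
\end{lem}
\begin{proof}
Put $W_i=\sup_{\theta\in\Theta_i}W_\theta$, $\Psi_t=\min_ie^{\kappa_t(i)}W_i(h_t)$ and $X_t=\Psi_t-b$. Then $\|h_t\|^2\le X_t\lesssim\|h_t\|^2$.

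For every $i$ we have $e^{-\min L_t/a}\,\Phi_t\le e^{\kappa_t^0(i)}W_i(h_t)$. This is immediate if $\kappa_t^0(i)<K_1$. Otherwise, evaluate the minimum defining $\Phi_t$ at a minimizer of $L_t$ and use the choice of $K_1$. Let $i$ now be the cell of $\theta_t$. By \eqref{eq:mode},
\[
e^{\kappa_t(i)}U_{\theta_t}(z_t)\le e^{3\delta}\Psi_t .
\]
Next, $h_{t+1}=F_{\theta_t}z_t+\iota(e_{t+1}-\Delta_tz_t)$ and $W_i\le W_{\theta_t}+K\varepsilon\|\cdot\|^2$. For small $\varepsilon$, \eqref{eq:decrease} and Young's inequality give
\[
W_i(h_{t+1})\le U_{\theta_t}(z_t)-\tfrac{1-\rho}2\|z_t\|^2+K\big(|e_{t+1}|^2+|\Delta_tz_t|^2\big).
\]
Insert both bounds into $\Psi_{t+1}\le e^{v_t}e^{\kappa_t(i)}W_i(h_{t+1})$, subtract $b$, and use $e^x-1\le xe^x$. For small $\delta_0$ we obtain
\[
X_{t+1}\le e^{v_t}\big[(1-c)X_t+K|\Delta_tz_t|^2+K(\delta b+|e_{t+1}|^2)+bv_t\big].
\]
Lemma~\ref{lem:cover} completes the proof.
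\end{proof}

For the analysis, let the controller keep running until time $2N$ with the same parameters.

\begin{lem}\label{lem:energy}
There are a constant $K_0$ and an event $\mathcal E$ with the following properties. On $\mathcal E$, for all $t\le2N$ and $\theta\in\Theta$,
\begin{gather}
|e_t|^2\le T,\qquad\sigma_t\lesssim T,\qquad L_t(\theta)\ge c\sum_{s<t}|\Delta_\theta z_s|^2-T,\label{eq:good}\\
\|z_t\|^2\le K_0T+g_t,\qquad g_t\ge0,\qquad\sum_{t\le2N}g_t\lesssim a.\label{eq:energy}
\end{gather}
Moreover,
\begin{equation}\label{eq:bad}
\E\big[1_{\mathcal E^c}\max_{t\le2N}(1+\|z_t\|^2)\big]\le N^{-10}.
\end{equation}
\end{lem}
\begin{proof}
\emph{Likely events.} For $\beta\ge T$, let $\mathcal E_\beta$ be the event that $|e_t|^2\le\beta$ for all $t\le2N$, and that
\begin{equation}\label{eq:mle}
L_t(\theta)-L_s(\theta)\ge c\sum_{k=s}^{t-1}|\Delta_\theta z_k|^2-\beta
\end{equation}
for all $\theta\in\Theta$ and all $-1\le s<t\le2N$ with $Z_t\le N^3$.

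Given the past, the mean of $e^{-(L_{k+1}(\theta)-L_k(\theta))/2}$ is the Bhattacharyya coefficient of two Gaussians whose means differ by $\mu=\Delta_\theta z_k$. It is at most $\exp(-\frac14\mu^\top(S+S_*)^{-1}\mu)$. For fixed $\theta,s,t$, Markov's inequality therefore shows that \eqref{eq:mle}, with $\beta/2$ in place of $\beta$, fails with probability at most $e^{-\beta/4}$. Take a union bound over $s$, $t$ and an $N^{-4}$-net of $\Theta$, and use the Lipschitz constant $KZ_t$. Since $\beta\ge\log^2N$, we get $\Pr(\mathcal E_\beta^c)\le e^{-c\beta}$.

Suppose that $\mathcal E_\beta$ holds with $\beta\le c_1a$, for a small constant $c_1$. Let $\tau$ be the first time with $Z_\tau>N^3$, or $2N$ if that comes first. Choose
\[
\kappa_t(i)=\min\Big\{K_1,\ \tfrac1a\max_{-1\le s\le t}\inf_{\Theta_i}L_s\Big\}.
\]
This is nondecreasing in $t$ and vanishes on the cell of $\theta^*$, so $v\le K$. For $t<\tau$, \eqref{eq:mle} shows that the running maximum exceeds $\inf_{\Theta_i}L_t$ by at most $\beta$, and that $-\beta\le\min L_t\le0$. Together with \eqref{eq:mode}, this verifies the hypotheses of Lemma~\ref{lem:switch} with $\delta=K\beta/a$ and $D=Ka$. Hence $\|z_t\|^2\le K_0\beta+g_t$ for $t\le\tau$, with $\sum g_t\lesssim a$. Then $Z_\tau\lesssim Na$, so $Z_\tau<N^3$ and $\tau=2N$.

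Taking $\mathcal E=\mathcal E_T$ proves \eqref{eq:good} and \eqref{eq:energy}. On $\mathcal E_{c_1a}$ we have shown that $\max_t\|z_t\|^2\lesssim a$.

\emph{Unlikely events.} Put $\Xi=\sum_{t\le2N}(1+|e_t|^2)$. The Gaussian densities give, on every path,
\[
L_t(\theta)-L_{t-1}(\theta)\ge c|\Delta_\theta z_{t-1}|^2-K(1+|e_t|^2).
\]
Thus $\tilde L_t=L_t+K\sum_{s\le t}(1+|e_s|^2)$ is nondecreasing in $t$, and $0\le\min\tilde L_t\le K\Xi$. The definition of $\kappa^0$ is unchanged if $L$ is replaced by $\tilde L$. The total decrease of each $\kappa^0_t(i)$ is therefore at most $K\Xi/a$, and its total increase is at most $K_1+K\Xi/a$.

Suppose that $\Xi\le a^2/T$. Apply Lemma~\ref{lem:switch} with $\kappa=\kappa^0$, $\delta=\delta_0$ and $D=K(a+\Xi)$, up to the first time at which $\log Z_t>a/\sqrt T$. It gives $\|z_t\|^2\le e^{Ka/T}$. That time is thus not reached, and the bound holds for all $t\le2N$.

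Finally, $\|z_{t+1}\|\lesssim\|z_t\|+|e_{t+1}|$ on every path, so $\max_t\|z_t\|^2\le K^N\Xi$. The left side of \eqref{eq:bad} is therefore at most
\[
Ka\,e^{-cT}+e^{Ka/T}e^{-ca}+K^N\,\E\big[\Xi\,1_{\{\Xi>a^2/T\}}\big].
\]
We have $\E e^{c\Xi}\le K^N$ and $a^2/T\ge T^9N$. All three terms are therefore smaller than any fixed power of $1/N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

From here on, redefine $\theta_t=\theta^*$ for $t<0$ and for $t\ge N$. For $0\le t<N$, put
\[
k_t=1_{\mathcal E}\,\frac{L_t(\theta_t)+T}a,\qquad \mathsf P=\E\sum_{t<N}k_t,\qquad\Omega=T\,\mathsf P+T^4a .
\]
By \eqref{eq:mode} and \eqref{eq:good}, $0\le k_t\le K$, and $\sum_{s<t}|\Delta_tz_s|^2\lesssim ak_t$ on $\mathcal E$. By Lemma~\ref{lem:energy},
\begin{equation}\label{eq:moments}
\E\sum_{t\le2N}(\|z_t\|^2-K_0T)_+\lesssim a,\qquad\E\|z_t\|^2\lesssim a .
\end{equation}
Whenever we take the expectation of a bound proved on $\mathcal E$, the complement contributes at most a constant, by \eqref{eq:bad}.

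Let $\E_t$ be the conditional expectation given $e_{0:t}$, with $\E_t=\E$ for $t<0$. Define
\[
\xi_{t,j}=\E_tz_{t+j},\qquad\zeta_{t,j}=(\E_t-\E_{t-1})z_{t+j},\qquad r_t=\E_{t-T}z_t .
\]
Call a sequence $(\xi_j)_{j\ge0}$ a \emph{true trajectory from $h$} if $\xi_0^\circ=h$ and $\xi_{j+1}^\circ=F_*\xi_j$. Although the controller is nonlinear, the system is linear. Hence $(\xi_{t,j})_j$ is a true trajectory from $h_t$, and $(\zeta_{t,j})_j$ is a true trajectory from $\iota e_t$.

\subsection*{Step 1: Prediction Errors}
We first show that
\begin{equation}\label{eq:info}
\E\sum_{t<N}|\Delta_tz_{t+j}|\lesssim\mathsf P+T^3a\qquad(0\le j\le2T).
\end{equation}
Work on $\mathcal E$. Let $\bar z_t\in\mathbb R^{T(n_y+n_u)}$ consist of the newest $T$ pairs of $z_t$, with weight $\rho^{i/2}$ at age $i$. Let $\bar\Delta_t$ be the corresponding matrix, so that $|\Delta_tz_s-\bar\Delta_t\bar z_s|\le K\rho^{T/2}\sqrt a\le1/N$. Put $\Lambda_t=I+\sum_{s<t}\bar z_s\bar z_s^\top$ and $w_t^2=\bar z_{t+j}^\top\Lambda_t^{-1}\bar z_{t+j}$.

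The elliptical potential lemma \cite[Lemma 11]{aps} states that, for vectors $x_n$ and $M_n=I+\sum_{i<n}x_ix_i^\top$,
\[
\sum_{n<n'}\min(1,x_n^\top M_n^{-1}x_n)\le2\log\det M_{n'} .
\]
Apply it to the vectors $\bar z_{t+j}$, with $t$ in one residue class modulo $j+1$. All earlier vectors of the class occur in $\Lambda_t$. Summing over the classes gives $\sum_t\min(1,w_t^2)\lesssim T^3$.

Since $\tr(\bar\Delta_t\Lambda_t\bar\Delta_t^\top)\lesssim1+ak_t$, we have
\[
|\bar\Delta_t\bar z_{t+j}|\lesssim w_t\sqrt{1+ak_t}\lesssim k_t+1/a+aw_t^2 .
\]
When $w_t>1$, we use $|\Delta_tz_{t+j}|\lesssim\sqrt a$ instead. Summing and using $N/a\le a$ proves \eqref{eq:info}.

Let $\chi(z)=(\|z\|^2-4K_0T)_+$. For any $\xi,\xi'$,
\[
|\Delta_\theta\xi|\,\|\xi'\|\lesssim\sqrt T\,|\Delta_\theta\xi|+\chi(\xi)+\chi(\xi').
\]
Indeed, the first term suffices if both squared norms are at most $8K_0T$, and the other two suffice otherwise. Suppose that $\xi$ is a conditional expectation of $z_s$, or a difference of two such. Since $\chi$ is convex and even, $\E\chi(\xi)\le4\E(\|z_s\|^2-K_0T)_+$. Also $\E|\Delta_t\xi|\le2\E|\Delta_tz_s|$ if $\theta_t$ is known at the conditioning times. Thus \eqref{eq:moments} and \eqref{eq:info} give, for $0\le j<T$ and $1\le l\le T+1$,
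\begin{equation}\label{eq:errors}
\E\sum_{t<N}|\Delta_t\xi_{t,j}|\,\|\xi_{t,j}\|\lesssim\Omega,\qquad
\E\sum_{s}|\Delta_{s-l}\zeta_{s,j}|\,|e_s|\lesssim\Omega .
\end{equation}
For the second bound we used $|e_s|\le\|\zeta_{s,0}\|$.

\subsection*{Step 2: Optimism and an Upper Bound on the Cost}
Work on $\mathcal E$ and put $\epsilon_t=a^{-1}(T+\|z_t\|^2)(b+\|z_t\|^2)$. By \eqref{eq:energy}, $\epsilon_t\lesssim T/\lambda+g_t$, so $\sum_{t<N}\epsilon_t\lesssim a$. From \eqref{eq:mode},
\begin{equation}\label{eq:phi}
e^{k_t}U_{\theta_t}(z_t)\le\Phi_t+K\epsilon_t .
\end{equation}
Using $\Phi_t\le W_*(h_t)$ and $e^{k}U\ge U+bk$, we obtain
\begin{equation}\label{eq:optimism}
\E\sum_{t<N}\big[\Q_{\theta_t}(z_t)-V_*(h_t)\big]+b\,\mathsf P\le Ka .
\end{equation}

Next, $L_{t+1}(\theta_t)-L_t(\theta_t)$ and $\|h_{t+1}\|^2$ are both at most $K(T+\|z_t\|^2)\lesssim a$. Evaluating the minimum defining $\Phi_{t+1}$ at $\theta_t$ gives
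\[
\Phi_{t+1}\le e^{k_t}W_{\theta_t}(h_{t+1})+K\epsilon_t .
\]
Put $Y_t=U_{\theta_t}(z_t)-W_{\theta_t}(h_{t+1})$. Combining the last bound with \eqref{eq:phi} and telescoping gives $\sum_{t<N}e^{k_t}Y_t\le\Phi_0+Ka\le Ka$. The term $b$ cancels in $Y_t$, so $|Y_t|\lesssim T+g_t$. Consequently,
\[
\sum_{t<N}Y_t\le Ka+KT\sum_{t<N}k_t .
\]
Define $J(\theta)=\E V_\theta(\iota e)$ for $e\sim\mathcal N(0,S_*)$. By \eqref{eq:bellman},
\[
\E_tY_t=m_t-m_{t+1}+\ell(z_t)-J(\theta_t)+V_{\theta_t}(F_{\theta_t}z_t)-V_{\theta_t}(F_*z_t).
\]
The last difference is at most $K|\Delta_tz_t|\,\|z_t\|$ in absolute value. Take expectations and use \eqref{eq:errors} with $j=0$. Bounding $m_N$ and $4T$ further stage costs by \eqref{eq:moments}, we get
\begin{equation}\label{eq:upper}
\E\sum_{s<N+4T}\ell(z_s)\le\E\sum_{t<N}J(\theta_t)+K\Omega .
\end{equation}

\subsection*{Step 3: A Lower Bound on the Cost}
Let $(\xi_j)$ be a true trajectory from $h$, and fix $\theta$. Put $\pi_j=\Gamma_j^\theta h$ and $d_j=\xi_j-\pi_j$. Then $d_0^\circ=0$ and $F_\theta d_j=d_{j+1}^\circ+\iota\Delta_\theta\xi_j$. We use the same symbol for a quadratic form and its bilinear form. Since $\pi_j$ lies in the kernel of $\A_\theta$, polarizing \eqref{eq:bellman} gives
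\[
\ell(\pi_j,d_j)=V_\theta(\pi_j^\circ,d_j^\circ)-V_\theta(\pi_{j+1}^\circ,d_{j+1}^\circ)-V_\theta(\pi_{j+1}^\circ,\iota\Delta_\theta\xi_j).
\]
Also $\sum_{j<T}\ell(\pi_j)=V_\theta(h)-V_\theta(\pi_T^\circ)$. The older pairs of $d_j$ are the newest pairs of $d_{j-1},\dots,d_0$, followed by zeros, so $\sum_{j<T}\ell(d_j)\ge(1-\rho)\sum_{j<T}\|d_j\|^2$. Expanding $\ell(\pi_j+d_j)$ and summing yields
\begin{equation}\label{eq:pyth}
\begin{split}
\sum_{j<T}\ell(\xi_j)\ge{}&V_\theta(h)+(1-\rho)\sum_{j<T}\|\xi_j-\Gamma_j^\theta h\|^2\\
&-K\sum_{j<T}\gamma^j\|h\|\,|\Delta_\theta\xi_j|-K\gamma^T\big(\|h\|^2+\|\xi_{T-1}\|^2\big).
\end{split}
\end{equation}

The decomposition $z_s=r_s+\sum_{j<T}\zeta_{s-j,j}$ is orthogonal in $L^2$, coordinate by coordinate. Therefore
\[
\E\sum_{s<N+4T}\ell(z_s)\ge\E\sum_{s<N+3T}\Big[\ell(r_s)+\sum_{j<T}\ell(\zeta_{s,j})\Big].
\]
Define the deviation of the realized response from the plan of $\theta$ by
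\[
\mathcal D(s,\theta)=\sum_{j<T}\|\zeta_{s,j}-\Gamma_j^\theta\iota e_s\|^2 .
\]
Fix $1\le l\le T+1$ and apply \eqref{eq:pyth} to $(\zeta_{s,j})_j$ with $\theta=\theta_{s-l}$. This model is independent of $e_s$, so $\E V_{\theta_{s-l}}(\iota e_s)=\E J(\theta_{s-l})$. Since $J\ge0$, these terms sum to at least $\E\sum_{t<N}J(\theta_t)$. The error terms sum to at most $K\Omega$, by \eqref{eq:errors} and \eqref{eq:moments}. Comparison with \eqref{eq:upper} gives the key estimate
\begin{equation}\label{eq:key}
\E\sum_{s<N+3T}\big[\ell(r_s)+\mathcal D(s,\theta_{s-l})\big]\lesssim\Omega\qquad(1\le l\le T+1).
\end{equation}

\subsection*{Step 4: Two Consequences}
The pair of age $j$ in $r_s$ is the newest pair of
\[
\E_{s-T}z_{s-j}=r_{s-j}+\sum_{i=(T-j)_+}^{T-1}\zeta_{s-j-i,i}.
\]
By orthogonality, with all sums over $s<N+3T$,
\[
\E\sum_s\|r_s\|^2\lesssim\E\sum_s\ell(r_s)+\E\sum_s\sum_{i<T}\rho^{T-i}\ell(\zeta_{s,i}).
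\]
Now $\ell(\zeta_{s,i})\le2\|\zeta_{s,i}-\Gamma_i^{\theta_{s-1}}\iota e_s\|^2+K\gamma^i|e_s|^2$ and $\rho^{T-i}\gamma^i\le\gamma^T$. Hence \eqref{eq:key} gives
\begin{equation}\label{eq:tail}
\E\sum_{s<N+3T}\|r_s\|^2\lesssim\Omega .
\end{equation}

We also need \eqref{eq:key} for models selected \emph{after} the innovation. Put
\[
\varrho(\theta,\theta')=\max_{|e|=1}\sum_{j<T}\|(\Gamma_j^\theta-\Gamma_j^{\theta'})\iota e\|^2\le K,
\]
and let $0\le l<T$. The pair $(\theta_t,\theta_{t-l-1})$ is independent of $e_{t+1}$, whose covariance is at least $cI$. Therefore
\[
\E\varrho(\theta_t,\theta_{t-l-1})\lesssim\E\big[\mathcal D(t+1,\theta_t)+\mathcal D(t+1,\theta_{t-l-1})\big].
\]
By \eqref{eq:key} with lags $1$ and $l+2$, the sum of these terms over $t<N$ is at most $K\Omega$. Moreover,
\[
\mathcal D(t-l,\theta_t)\le2\mathcal D(t-l,\theta_{t-l-1})+2|e_{t-l}|^2\varrho(\theta_t,\theta_{t-l-1}),
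\]
and $|e_{t-l}|^2\le T$ on $\mathcal E$. It follows that
\begin{equation}\label{eq:late}
\E\sum_{t<N}\mathcal D(t-l,\theta_t)\lesssim T\Omega\qquad(0\le l<T).
\end{equation}

\subsection*{Step 5: Conclusion}
Along the true trajectory $\xi_j=\xi_{t,j}$, \eqref{eq:bellman} gives
\begin{align*}
\Q_*(\xi_j)&\le\ell(\xi_j)+\Q_*(\xi_{j+1}),\\
\Q_{\theta_t}(\xi_j)&\ge\ell(\xi_j)+\Q_{\theta_t}(\xi_{j+1})-\A_{\theta_t}(\xi_{j+1})-K|\Delta_t\xi_j|\,\|\xi_j\| .
\end{align*}
Since $\xi_{t,0}=z_t$ and $\xi_{t,T}=r_{t+T}$, summation over $j<T$ yields
\[
\Q_*(z_t)-\Q_{\theta_t}(z_t)\le K\|r_{t+T}\|^2+\sum_{j=1}^T\A_{\theta_t}(\xi_{t,j})+K\sum_{j<T}|\Delta_t\xi_{t,j}|\,\|\xi_{t,j}\| .
\]
We have $\xi_{t,j}=r_{t+j}+\sum_{l=0}^{T-1-j}\zeta_{t-l,j+l}$. Each $\Gamma^{\theta_t}_{j+l}\iota e_{t-l}$ lies in the kernel of $\A_{\theta_t}$ and may be subtracted. By Cauchy--Schwarz,
\[
\sum_{j=1}^T\A_{\theta_t}(\xi_{t,j})\lesssim\sum_{j=1}^T\|r_{t+j}\|^2+T\sum_{l<T}\mathcal D(t-l,\theta_t).
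\]
Now \eqref{eq:errors}, \eqref{eq:tail} and \eqref{eq:late} show that $\E\sum_{t<N}[\Q_*(z_t)-\Q_{\theta_t}(z_t)]\le KT^3\Omega$. Adding \eqref{eq:optimism} gives
\[
\E\sum_{t<N}\A_*(z_t)+b\,\mathsf P\le KT^4\,\mathsf P+KT^7a .
\]
Since $\mathsf P$ is finite and $b\ge T^5\ge KT^4$, the terms in $\mathsf P$ may be dropped. Finally, \eqref{eq:dp}, Lemma~\ref{lem:basic} and \eqref{eq:moments} give
\[
\Reg_N\le\E\sum_{t<N}\A_*(z_t)+Ka\lesssim T^7a=T^{12}(\lambda+N/\lambda).
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For these systems, $\Q_B^n(y,u)=y^2+u^2+P_n(y/2+Bu)^2$. For $n\ge1$, the number $P_n$ lies in $[1,4/3]$ and depends only on $|B|$.

\emph{The case $\lambda\le\sqrt N$.} We use two opposite input gains, as in \cite{cassel}. Let the prior be uniform on $B=\pm\eta$, with $\eta^2=1/(31\lambda T)$. While all past controls vanish, the two likelihoods agree, and
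\[
q_t(u)\propto\big(c_t+H(u-\mu)^2\big)^{-a}+\big(c_t+H(u+\mu)^2\big)^{-a}.
\]
Here $c_t\ge b$, $1\le H\le7/3$ and $0\le\mu\le\eta|y_t|$. Every mode lies in $[-\mu,\mu]$. The function $(c_t+Hx^2)^{-a}$ is strictly concave where $(2a+1)Hx^2<c_t$. If $y_t^2\le T$, then
\[
4H\mu^2\le10\eta^2T<\frac1{3\lambda}\le\frac b{2a+1}.
\]
So $q_t$ is even and strictly concave on $[-\mu,\mu]$, and $u_t=0$.

With probability tending to one, the uncontrolled process has $\max_{t<N}y_t^2\le T$. On this event the agent never acts. Each term of \eqref{eq:dp} with $t\le N-2$ and $u_t=0$ is at least $\eta^2y_t^2/10$, and all terms are nonnegative. The uncontrolled $y_t$ is Gaussian with variance in $[1,4/3]$. Hence $\Reg_N\ge cN\eta^2\ge cN/(\lambda T)$.

\emph{The case $\lambda>\sqrt N$.} Let the prior be uniform on $B\in\{0,1\}$, with true value $0$. Then $\Reg_N=\E\sum_{t<N}u_t^2$ and $L_t(1)=\sum_{s<t}(u_s^2/2-u_se_{s+1})$. Put $\epsilon=10^{-3}$, and suppose that $\Reg_N\le\epsilon^2\lambda$. Since $\E|L_t(1)|\le\Reg_N/2+\sqrt{\Reg_N}$, we have $\Pr(|L_t(1)|>\epsilon\lambda)\le\epsilon$. Also $\Pr(|y_t|\ge1)>0.31$. For each $t<N$, the event
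\[
\mathcal E\cap\{|L_t(1)|\le\epsilon\lambda\}\cap\{|y_t|\ge1\}
\]
therefore has probability at least $0.3$.

The mode lies between the modes of the two components, so $|u_s|\le|y_s|$ for all $s$. On the event above, this gives $\|h_t\|^2\lesssim T$ and $W_1(h_t)\le2b$. By \eqref{eq:mode}, $U_{\theta_t}(z_t)\le e^{2\epsilon/b}W_1(h_t)$. Since $V_1(h_t)\le\frac87y_t^2$, we get
\[
\Q_{\theta_t}(z_t)\le\tfrac87y_t^2+8\epsilon<1.16\,y_t^2 .
\]
If $|u_t|\le1/10$, both models have $\Q_\theta(z_t)\ge y_t^2+(0.4y_t)^2=1.16\,y_t^2$. Hence $|u_t|>1/10$ on this event, and $\Reg_N\ge0.003N>\epsilon^2\lambda$. This contradiction shows that $\Reg_N>\epsilon^2\lambda$. \qed

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

(i) As in Appendix~\ref{app:lower}, $q_t$ is even while all past controls vanish. Its mean is then zero, so $u_t=0$ for all $t$. Each term of \eqref{eq:dp} with $t\le N-2$ is at least $\E y_t^2/10\ge1/10$.

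(ii) Index the models by $A$. We have $\Q_0^T(y,u)=y^2+2u^2$ and $\Q_2^T(y,u)\ge y^2+u^2+(2y+u)^2\ge3y^2$. Gaussian integration gives
\[
q_t(u)\propto e^{-L_t(0)}\omega(0)\,e^{-\lambda\Q_0^T(y_t,u)}+\omega(2)\,e^{-\lambda\Q_2^T(y_t,u)},
\]
with $\omega$ as in Lemma~\ref{lem:mode} and $\omega(2)\le\omega(0)$. From $q_t(u_t)\ge q_t(0)$ it follows that
\begin{equation}\label{eq:stuck}
1-e^{-2\lambda u_t^2}\le e^{L_t(0)-2\lambda y_t^2}.
\end{equation}
Consider the event that $e_0\ge10$ and $|e_t|\le(3/2)^t$ for all $t\ge1$, which has positive probability. Assume inductively that $|u_s|\le1$ and $y_{s+1}\ge\frac32y_s$ for all $s<t$. Then
\[
L_t(0)\le\frac12\sum_{s=1}^t(y_s-u_{s-1})^2\le\frac{1.21}2\cdot\frac95\,y_t^2\le1.1\,y_t^2 .
\]
The right side of \eqref{eq:stuck} is thus below $1/2$, and $|u_t|\le1$. Since $y_t\ge10(3/2)^t$, we obtain $y_{t+1}\ge2y_t-1-(3/2)^{t+1}\ge\frac32y_t$. This closes the induction. \qed

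\section{Proof of Theorem~\ref{thm:rbmle}}\label{app:rbmle}

Keep $T=\lceil\log^2N\rceil$. Write $\Delta_\theta=\theta-\theta^*$, $\Delta_t=\Delta_{\theta_t}$, $P_t=P_{\theta_t}$ and $|x|_P^2=x^\top Px$. Use the sub-Gaussian exponential supermartingale and a net, as for \eqref{eq:mle}. With probability at least $1-e^{-cT}$, we then have $|w_t|^2\le T$ for $t\le N$, and
\[
2\sum_{s<t}w_{s+1}^\top\Delta_\theta z_s\le\frac12\sum_{s<t}|\Delta_\theta z_s|^2+\frac T2
\]
for all $\theta\in\mathcal S$ and all $t\le N$ with $\sum_{s<t}|z_s|^2\le N^3$.

Put $k_t=\tr P_{\theta^*}-\tr P_t+2T/\alpha$. At an update time, comparing the objective at $\theta_t$ and at $\theta^*$ gives
\begin{equation}\label{eq:rb}
T/\alpha\le k_t\le K,\qquad\tr(\Delta_t\Lambda_t\Delta_t^\top)\lesssim\alpha k_t .
\end{equation}
Between updates, $\Lambda_t$ is at most twice its value at the last update, because it increases and its determinant has at most doubled. So \eqref{eq:rb} holds at those times too.

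The contraction assumption gives $|x_{t+1}|^2\le(1-c)|x_t|^2+K|\Delta_tz_t|^2+KT$. Apply Lemma~\ref{lem:cover} with $X_t=|x_t|^2$, $v=0$ and $D=K\alpha$, up to the first time at which $\sum_{s\le t}|z_s|^2>N^3$. It yields $|z_t|^2\le KT+g_t$ with $\sum g_t\lesssim\alpha$. That time is therefore not reached, and there are at most $K\log N$ updates.

The Riccati equation reads $\ell(x_t,u_t)+|\theta_tz_t|^2_{P_t}=|x_t|^2_{P_t}$. Hence
\[
\ell(x_t,u_t)-\tr P_{\theta^*}\le-k_t+\frac{2T}\alpha+|x_t|_{P_t}^2-|x_{t+1}|_{P_t}^2+M_{t+1}+K|\Delta_tz_t|\,|z_t|,
\]
where $M_{t+1}=2w_{t+1}^\top P_t\theta^*z_t+(|w_{t+1}|_{P_t}^2-\tr P_t)$. We sum over $t<N$ and bound the terms in turn.

The terms $2T/\alpha$ contribute at most $KT\sqrt N$. The quadratic terms telescope between updates and contribute at most $K\alpha\log N$.

The linear part of $M_{t+1}$ is conditionally sub-Gaussian with scale $K|z_t|$. The remaining part is centered and uniformly sub-exponential. With probability at least $1-e^{-cT}$, therefore,
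\[
\sum_tM_{t+1}\le KN^{-1/2}\sum_t|z_t|^2+KT\sqrt N\lesssim T\sqrt N .
\]

For the last term, use \eqref{eq:rb} when $z_t^\top\Lambda_t^{-1}z_t\le1$, and $|z_t|^2\lesssim\alpha$ otherwise. This gives
\[
K|\Delta_tz_t|\,|z_t|\le K\sqrt T\,|\Delta_tz_t|+Kg_t\le k_t+KT\alpha\min(1,z_t^\top\Lambda_t^{-1}z_t)+Kg_t .
\]
The terms $k_t$ cancel. By the elliptical potential lemma, what remains sums to at most $KT\alpha\log N\lesssim\sqrt N\log^3N$. \qed

\end{document}
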